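\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\NC}{\mathcal{NC}}
\newcommand{\NCi}{\mathcal{NC}_{irr}}
\newcommand{\Aff}{\operatorname{Aff}}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A complete set of relations between infinitesimal non-commutative cumulants}
\author{Claude}
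\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Celestino, Ebrahimi-Fard and Perales Anaya showed that the formulas relating free, Boolean and monotone cumulants remain valid for infinitesimal cumulants. Composing and inverting these formulas, and rescaling cumulants by complex numbers, generates a group of transitions. Each of its elements defines a family of infinitesimal cumulants.

We give a necessary and sufficient condition for a transition in this group to carry one such family to another. The condition comes from a presentation of the group. It is an HNN extension of the affine group of $\C$, and the single additional relation is the sign symmetry between the monotone-to-Boolean and monotone-to-free formulas. An identity between transitions that does not follow from this presentation fails already for one variable with a finitely supported law.

As an application we show that, on algebraic infinitesimal laws, the Boolean-to-free and Boolean-to-monotone Bercovici--Pata bijections generate a free group. We also determine the group generated by the free, Boolean and monotone convolution powers.
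\end{abstract}

\tableofcontents

\section{Introduction}

Free, Boolean and monotone independence each come with a family of cumulants \cite{Spe,SW,HS}, denoted here by $r$, $b$ and $h$. One passes between these families by summing over irreducible non-crossing partitions \cite{BN1,AHLV}. In infinitesimal non-commutative probability the expectation $\varphi$ is accompanied by a second functional $\varphi'$, which plays the role of its derivative. The corresponding infinitesimal cumulants $r'$, $b'$, $h'$ were introduced by F\'evrier and Nica \cite{FN} and by Hasebe \cite{Has}. The main theorem of Celestino, Ebrahimi-Fard and Perales Anaya \cite[Theorem 1.1]{CEP} states that
\begin{equation}\label{four}
\begin{aligned}
b'_n&=\sum_{\pi\in\NCi(n)}\partial r_\pi, &
r'_n&=\sum_{\pi\in\NCi(n)}(-1)^{|\pi|-1}\partial b_\pi,\\
b'_n&=\sum_{\pi\in\NCi(n)}\frac{1}{\tau(\pi)!}\,\partial h_\pi,\qquad &
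r'_n&=\sum_{\pi\in\NCi(n)}\frac{(-1)^{|\pi|-1}}{\tau(\pi)!}\,\partial h_\pi .
\end{aligned}
\end{equation}
The notation is recalled in Section \ref{sec:prelim} and in the Appendix.

This list has since been extended in several ways. Monotone cumulants were expressed through Boolean and free ones in \cite{CEPP}. Perales and Tseng \cite{PT} proved all six infinitesimal formulas in the operator-valued setting, and conditional and $t$-monotone versions of the non-infinitesimal formulas appear in \cite{CE}. The work closest to ours is \cite{CENPW}. It organises transitions between cumulants into a group and identifies the one-parameter subgroup joining free and Boolean cumulants. These papers prove that particular identities hold. Our aim is to decide exactly which identities hold among all the transitions generated by \eqref{four} and by rescalings.

For a family $f=(f_n)_{n\ge1}$ of multilinear functionals, $a\in\C^*$ and $s\in\C$, put
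\begin{equation}\label{gens}
(D_af)_n=af_n,\qquad
(U_sf)_n=\sum_{\pi\in\NCi(n)}s^{|\pi|-1}f_\pi,\qquad
(Xf)_n=\sum_{\pi\in\NCi(n)}\frac{f_\pi}{\tau(\pi)!}.
\end{equation}
A \emph{word} is a finite product of the symbols $D_a$, $U_s$, $X$ and their inverses. Every word $g$ acts by a formula $(gf)_n=\sum_{\pi\in\NCi(n)}\alpha_g(\pi)f_\pi$, with coefficients computed by the rule \eqref{product} below. We define the \emph{$g$-cumulants} $\kappa^g$ by $b=g\kappa^g$, and their infinitesimal versions $(\kappa^g)'$ by formal differentiation. The words $1$, $U_1$, $X$ and $U_t$ give the Boolean, free, monotone and $t$-Boolean cumulants.

Let $\Gamma$ be the abstract group with generators $D_a$, $U_s$, $X$ and defining relations
\begin{gather}
D_aD_{a'}=D_{aa'},\qquad U_sU_{s'}=U_{s+s'},\qquad U_sD_a=D_aU_{as},\tag{R1}\label{R1}\\
U_{-1}X=D_{-1}XD_{-1}.\tag{R2}\label{R2}
\end{gather}
The relations \eqref{R1} present the affine group $\Aff(\C)=\C\rtimes\C^*$. They express the commutation rule for free and Boolean convolution powers of Belinschi and Nica \cite{BN2}. Relation \eqref{R2} is the sign symmetry in the second line of \eqref{four}, which goes back to \cite{AHLV}.

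\begin{theorem}\label{main}
For words $g_1$, $g_2$ and $g$ the following are equivalent.
\begin{enumerate}
\item In every infinitesimal non-commutative probability space $(\A,\varphi,\varphi')$, for all $n\geq1$ and $a_1,\dots,a_n\in\A$,
\begin{equation}\label{general}
(\kappa^{g_1})'_n(a_1,\dots,a_n)=\sum_{\pi\in\NCi(n)}\alpha_g(\pi)\,\partial\kappa^{g_2}_\pi(a_1,\dots,a_n).
\end{equation}
\item Formula \eqref{general} holds for all $n$ whenever $\A=\C[x]$, $a_1=\dots=a_n=x$, and $\varphi$, $\varphi'$ are given by finitely supported real measures on $\R$, the first a probability measure and the second of total mass zero.
\item The equality $g_1g=g_2$ holds in $\Gamma$, that is, it follows from \eqref{R1} and \eqref{R2}.
\end{enumerate}
\end{theorem}

The formulas \eqref{four} are the implication $3\Rightarrow1$ for the triples
\[
(g_1,g_2,g)=(1,U_1,U_1),\quad (U_1,1,U_{-1}),\quad (1,X,X),\quad (U_1,X,D_{-1}XD_{-1}).
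\]
The two formulas for $h'$ correspond to $(X,1,X^{-1})$ and $(X,U_1,D_{-1}X^{-1}D_{-1})$. In general, $3\Rightarrow1$ follows from known arguments. The new content is the converse, which holds for words of every length and for all complex values of the parameters. Condition 3 can be checked by a finite reduction (Remark \ref{decide}).

As an application we complete Theorem 1.2 of \cite{CEP}, which describes a semigroup built from free and Boolean convolution powers. The definitions are given in Section \ref{sec:BP}.

\begin{theorem}\label{appl}
Consider infinitesimal laws in a fixed number of variables, with no positivity requirement.
\begin{enumerate}
\item The Boolean-to-free and Boolean-to-monotone Bercovici--Pata bijections $\tilde{\mathbb B}$ and $\tilde{\mathbb M}$ generate a free group of rank two.
\item The Boolean and free convolution powers with exponents in $\C^*$ generate $\Aff(\C)$. Together with the monotone powers they generate the amalgamated product $\Aff(\C)*_{\Z/2}\C^*$, where the amalgamation is the identity $\tilde\mu^{\rhd(-1)}=\tilde{\mathbb B}(\tilde\mu^{\uplus(-1)})$.
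\item The three kinds of powers with positive exponents generate the free product $(\R\rtimes\R_{>0})*\R_{>0}$.
\end{enumerate}
\end{theorem}

In one variable a word acts on vector fields, and $X$ takes a field to its time-one flow. This is the substitution of B-series, see \cite{CEM}. We evaluate a word on nilpotent perturbations of a linear field with complex exponents. The Koenigs linearisation of such a perturbation has poles at resonant exponents, and we show that an iterated residue detects all the factors of a reduced word that create poles. Treating exponents as variables is in the spirit of \'Ecalle's mould calculus \cite{Eca}. The idea of recovering a long composition from its complex singularities appears in Fefferman's work on neural networks \cite{Fef}, and Cohen \cite{Coh} proved a freeness theorem of similar flavour for translations and power maps. We use no results from these three works.

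Section \ref{sec:prelim} recalls infinitesimal cumulants and sets up the algebra of transitions. Section \ref{sec:fields} passes to vector fields, and Section \ref{sec:res} studies their resonances. Theorem \ref{main} is proved in Section \ref{sec:rel} and Theorem \ref{appl} in Section \ref{sec:BP}. The Appendix lists the facts on partitions and groups that we need.

\section{Preliminaries}\label{sec:prelim}

\subsection{Infinitesimal cumulants}

An \emph{infinitesimal non-commutative probability space} consists of a unital complex algebra $\A$ and linear functionals $\varphi,\varphi'$ with $\varphi(1)=1$ and $\varphi'(1)=0$. Following \cite{FN}, we combine them into $\tilde\varphi=\varphi+\hbar\varphi'$, which takes values in $\G=\C[\hbar]/(\hbar^2)$.

\begin{notation}
For a family of multilinear maps $f_n$ on $\A^n$, with values in $\C$ or $\G$, write $f_\pi(a_1,\dots,a_n)=\prod_{V\in\pi}f_{|V|}((a_i)_{i\in V})$. If $\tilde f=f+\hbar f'$, then $\tilde f_\pi=f_\pi+\hbar\,\partial f_\pi$. Here $\partial f_\pi$ is the sum of the products obtained from $f_\pi$ by replacing $f$ with $f'$ on exactly one block.
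\end{notation}

The families $\tilde b=b+\hbar b'$, $\tilde r=r+\hbar r'$ and $\tilde h=h+\hbar h'$ are defined by
\[
\tilde\varphi(a_1\cdots a_n)=\sum_{\pi\in\mathcal I(n)}\tilde b_\pi=\sum_{\pi\in\NC(n)}\tilde r_\pi=\sum_{\pi\in\NC(n)}\frac{\tilde h_\pi}{\tau(\pi)!}.
\]
They satisfy $\tilde b=U_1\tilde r=X\tilde h$, see \cite{BN1,AHLV,CEP}. For a word $g$ we put $\tilde\kappa^g=\kappa^g+\hbar(\kappa^g)':=g^{-1}\tilde b$.

\subsection{Transitions between cumulants}

Consider transformations $(gf)_n=\sum_{\pi\in\NCi(n)}\alpha_g(\pi)f_\pi$ in which $\alpha_g(1_n)$ is a non-zero constant independent of $n$. Substituting one into another gives
\begin{equation}\label{product}
\alpha_{gg'}(\pi)=\sum_{\sigma\gg\pi}\alpha_g(\sigma)\prod_{W\in\sigma}\alpha_{g'}(\pi|_W).
\end{equation}
This rule is triangular in the number of blocks, so these coefficient functions form a group. Up to the scalings $D_a$, it is the group of cumulant-to-cumulant type functions of \cite{CENPW}.

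\begin{notation}
For $c\neq0$ put $X_c=D_c^{-1}XD_c$ and $Y_c=U_{-c/2}X_c$. Put $X_0=Y_0=1$.
\end{notation}

\begin{lemma}\label{relations}
The coefficient functions of the transformations \eqref{gens} satisfy \eqref{R1} and \eqref{R2}. Hence $\alpha_g$ depends only on the class of $g$ in $\Gamma$.
\end{lemma}

\begin{proof}
We have $\alpha_{D_ag}(\pi)=a\,\alpha_g(\pi)$ and $\alpha_{gD_a}(\pi)=a^{|\pi|}\alpha_g(\pi)$. This gives the first and third relations in \eqref{R1}.

The partitions $\sigma\gg\pi$ correspond to the subsets of edges of the nesting tree of $\pi$ (see the Appendix). So \eqref{product} gives $\alpha_{U_sU_{s'}}(\pi)=(s+s')^{|\pi|-1}$. It also gives
\begin{equation}\label{integral}
\alpha_{U_sX_c}(\pi)=\int_{[0,1]^\pi}\ \prod_{V\text{ parent of }W}\big(s+c\,\mathbf 1_{\{x_V<x_W\}}\big)\,dx,
\end{equation}
as one sees by expanding the product and applying \eqref{volume} to each component. Take $(s,c)=(-1,1)$ and replace every $x_V$ by $1-x_V$. The integral becomes $(-1)^{|\pi|-1}/\tau(\pi)!$, which proves \eqref{R2}.
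\end{proof}

Weights like those in \eqref{integral} occur in \cite{LSa}. The next lemma takes place in the abstract group $\Gamma$.

\begin{lemma}\label{reduced}
In $\Gamma$ we have $Y_{-c}=Y_c$. Every element of $\Gamma$ can be written as
\begin{equation}\label{normal}
D_a\,U_{s_m}M_mU_{s_{m-1}}\cdots U_{s_1}M_1U_{s_0},\qquad M_j=Y_{d_j}Y_{c_j}^{-1},
\end{equation}
where $m\ge0$ and
\begin{equation}\label{redcond}
c_j^2\neq d_j^2\quad(1\le j\le m),\qquad (s_j,\;d_j^2-c_{j+1}^2)\neq(0,0)\quad(1\le j<m).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{R1}, $Y_cD_a=D_aY_{ac}$. By \eqref{R2}, $Y_{-1}=U_{1/2}U_{-1}X=Y_1$, and conjugation by $D_c$ gives $Y_{-c}=Y_c$. Write $X=U_{1/2}Y_1$ and move all scalings to the left. This gives an expression \eqref{normal}. If $c_j^2=d_j^2$, delete $M_j$. If $s_j=0$ and $d_j^2=c_{j+1}^2$, replace $M_{j+1}M_j$ by $Y_{d_{j+1}}Y_{c_j}^{-1}$. Each step lowers $m$, so the process ends.
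\end{proof}

We call an expression \eqref{normal} that satisfies \eqref{redcond} \emph{reduced}. The factors $M_j$ are its \emph{stages}.

\section{Transitions from the vector field viewpoint}\label{sec:fields}

\subsection{One variable}

When all arguments are equal, a word acts on complex sequences $x=(x_n)_{n\ge1}$. Encode such a sequence by $v_x(z)=-\sum_{n\geq1}x_nz^{1-n}\in\C[[z^{-1}]]$. The reciprocal Cauchy transform $F$ of a moment sequence satisfies the formal identities
\[
F(z)=z+v_b(z),\qquad F(z)=z+v_r(F(z)),\qquad F(z)=\exp\big(v_h(z)\tfrac{d}{dz}\big)z,
\]
see \cite{SW,NS,HS}. Every complex sequence occurs as $r$ and as $h$. These identities therefore describe $U_1$ and $X$, and conjugating by $D_av=av$ we obtain
\begin{equation}\label{action}
(U_sv)(z-sv(z))=v(z),\qquad X_cv=\frac1c\Big(\exp\big(cv\tfrac{d}{dz}\big)z-z\Big)\quad(c\ne0).
\end{equation}

Let $\mathcal S$ be the set of formal sums $\sum_{N\ge1}g_N(v)$ of the following kind. Each $g_N$ is a polynomial in $v,v',v'',\dots$ whose monomials have degree $N$ and carry $N-1$ derivatives in total, and $g_1(v)=av$ with $a\ne0$. Under substitution $\mathcal S$ is a group. It acts on $\C[[z^{-1}]]$, because differentiation raises the order in $z^{-1}$. Taylor expansion of \eqref{action} shows that every word is given by an element of $\mathcal S$.

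\begin{lemma}\label{universal}
A word that fixes every complex sequence is the identity of $\mathcal S$.
\end{lemma}

\begin{proof}
Replace $v$ by $tv$ and compare powers of $t$. This gives $g_1(v)=v$ and $g_N(v)=0$ for $N\ge2$, for all $v\in\C[[z^{-1}]]$. Polynomials in $z^{-1}$ realise arbitrary finite jets at $z=1$. Hence $g_N=0$ for $N\geq2$.
\end{proof}

\subsection{Test fields}

Fix $n\geq1$, \emph{frequencies} $k_1,\dots,k_n\in\C$, and commuting symbols $\eps_1,\dots,\eps_n$ with $\eps_i^2=0$. For $\emptyset\ne B\subseteq[n]$ write $\eps_B=\prod_{i\in B}\eps_i$ and $k_B=\sum_{i\in B}k_i$. A \emph{test field} of \emph{slope} $\lambda$ and a \emph{chart} are expressions
\[
v(z)=z\Big(\lambda+\sum_Bv_B\,\eps_Bz^{k_B}\Big),\qquad
\psi(\zeta)=\zeta\Big(1+\sum_B\psi_B\,\eps_B\zeta^{k_B}\Big).
\]
Slopes will always be small. Complex powers of numbers near $1$ are taken with the principal logarithm.

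\begin{definition}
A transformation $v\mapsto\hat v$ of test fields, or from charts to test fields, is \emph{entire} if
\begin{equation}\label{entire}
\hat v_B=\sum_{\sigma\text{ partition of }B}E_{|\sigma|}\big((k_A)_{A\in\sigma}\big)\prod_{A\in\sigma}v_A .
\end{equation}
Here the $E_j$ are symmetric entire functions of $j$ variables that depend holomorphically on the slope. We call $E_1$ the \emph{linear coefficient}. We write $\doteq$ for equality up to a nowhere vanishing entire factor.
\end{definition}

Compositions and inverses of maps $z\mapsto\beta z(1+\text{nilpotent})$ are computed by finite Taylor expansions. These involve only powers $\beta^{k_A}$ and polynomials in the frequencies. Variation of constants gives the flow of a test field in terms of iterated integrals of exponentials. It follows that \eqref{action} defines entire transformations $U_s$, $X_c$ and $Y_c$. The slope maps of $U_s$ and $Y_c$ are
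\[
u_s(\lambda)=\frac{\lambda}{1-s\lambda},\qquad t_c(\lambda)=\frac2c\tanh\frac{c\lambda}2,\qquad t_0(\lambda)=\lambda .
\]
The linear coefficient of $U_s$ is $(1-s\lambda)^{-2-k}\doteq1$.

Given a chart $\psi$ and a small \emph{rate} $\ell\neq0$, define test fields $V_c(\ell,\psi)$ by
\begin{equation}\label{Vc}
V_0(\ell,\psi)(\psi(\zeta))=\ell\zeta\psi'(\zeta),\qquad
V_c(\ell,\psi)(\psi(\zeta))=\frac{\psi(e^{c\ell}\zeta)-\psi(\zeta)}{c}\quad(c\neq0).
\end{equation}
The flow of $V_0$ at time $c$ sends $\psi(\zeta)$ to $\psi(e^{c\ell}\zeta)$, so $V_c=X_cV_0$. Put
\[
W_c(\ell,\psi)=U_{-c/2}V_c(\ell,\psi)=Y_cV_0(\ell,\psi).
\]
This field has slope $t_c(\ell)$. We shall use the functions
\[
S_c(x)=\frac2c\sinh\frac{c\ell x}2,\qquad Q_c(x)=\frac c2\coth\frac{c\ell x}2,\qquad S_0(x)=\ell x,\qquad Q_0(x)=\frac1{\ell x}.
\]
By \eqref{Vc}, the map $\psi\mapsto W_c(\ell,\psi)$ is entire, with linear coefficient $E_1\doteq S_c$. So for a field $v$ of slope $t_c(\ell)$, the equation $W_c(\ell,\psi)=v$ is equivalent to the triangular system
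\begin{equation}\label{koenigs}
S_c(k_B)\,\psi_B=\nu(k_B)\Big(v_B-\sum_{|\sigma|\ge2}E_{|\sigma|}\big((k_A)_{A\in\sigma}\big)\prod_{A\in\sigma}\psi_A\Big),
\end{equation}
where $\sigma$ runs over partitions of $B$ and $\nu$ is entire without zeros. It has a unique solution if no $S_c(k_B)$ vanishes.

\begin{lemma}\label{transfer}
Suppose that a product of transformations $U_s$ and $Y_c^{\pm1}$ is the identity of $\mathcal S$. Then, for every sufficiently small slope $\lambda\ne0$, it acts as the identity on test fields, as a meromorphic function of the frequencies.
\end{lemma}

\begin{proof}
Elements of $\mathcal S$ can be evaluated on test fields as formal power series in $\lambda$. For $U_s$ and $Y_c$ this gives the Taylor series of the entire transformations above, since both solve \eqref{action}. The linear coefficient of $Y_c$ is $\doteq S_c/S_0$, and it equals $1$ at $\lambda=0$. Solving \eqref{entire} for $v$ therefore gives a meromorphic transformation $Y_c^{-1}$. It is holomorphic near $\{\lambda=0\}\times\C^n$, with the Taylor series prescribed by $\mathcal S$. The product is thus the identity near this set, and hence as a meromorphic function of $(\lambda,k_1,\dots,k_n)$. For fixed small $\lambda\neq0$, none of the denominators vanishes identically in the frequencies.
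\end{proof}

\subsection{Regular and singular stages}

A stage $M=Y_dY_c^{-1}$ sends $W_c(\ell,\psi)$ to $W_d(\ell,\psi)$. Its linear coefficient is $\doteq S_d/S_c$.

\begin{definition}
A stage with $c^2\neq d^2$ is \emph{regular} if $c=0$, or if $d=Nc$ with $N\in\Z$ and $|N|\ge2$. Otherwise it is \emph{singular}.
\end{definition}

\emph{Regular stages are entire.} This is clear if $c=0$. If $d=Nc$, we may assume $N\geq2$ because $Y_{-d}=Y_d$. By \eqref{Vc} we then have $X_dX_c^{-1}v=(F^{\circ N}-z)/d$ with $F=z+cv$, which is entire.

For a singular stage we define the set of \emph{resonant frequencies}
\[
Z=\Big\{p=\frac{2\pi\ii N}{c\ell}\ :\ N\in\Z_{\geq1},\ S_d(p)\ne0\Big\}.
\]
We have $S_c=0$ on $Z$. The set $Z$ is infinite, because either $d=0$ or $d/c\notin\Z$.

\section{Resonances}\label{sec:res}

Throughout this section we fix a reduced expression \eqref{normal} with $a=1$ and $m\ge1$, and we apply it to test fields of slope $\lambda$. The rates $\ell_j=\ell_j(\lambda)$ of the stages are determined by
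\[
t_{c_1}(\ell_1)=u_{s_0}(\lambda),\qquad t_{c_{j+1}}(\ell_{j+1})=u_{s_j}(t_{d_j}(\ell_j)).
\]
Each $\ell_j$ is holomorphic near $0$ and equals $\lambda+O(\lambda^2)$. The functions $S_{c_j},S_{d_j},Q_{c_j},Q_{d_j}$ and the set $Z_j$ are always formed with the rate $\ell_j$. Two distinct stages are \emph{linked} if all stages strictly between them are regular.

\subsection{Choice of the slope}

\begin{lemma}\label{rates}
If the stages $i<j$ are linked, then $\ell_j/\ell_i$ is not constant.
\end{lemma}

\begin{proof}
Put $\Omega_c=\{\pm2/c\}$ for $c\neq0$, and $\Omega_0=\{\infty\}$. As a map from $\C$ to the Riemann sphere, $t_c$ omits exactly $\Omega_c$. For each $y\in\C$ we have $t_c(x+y)=\delta(t_c(x))$ for a M\"obius map $\delta$. This map is either the identity or has fixed point set $\Omega_c$. Moreover,
\begin{equation}\label{omega}
u_{s_i}(\Omega_{d_i})\neq\Omega_{c_{i+1}}.
\end{equation}
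Indeed, taking reciprocals in an equality would give $\{\pm d_i/2-s_i\}=\{\pm c_{i+1}/2\}$. This forces $s_i=0$ and $d_i^2=c_{i+1}^2$, against \eqref{redcond}.

Suppose that $\ell_j/\ell_i$ is constant. The constant is then $1$. Put $\gamma=u_{s_i}\circ t_{d_i}$. If $j=i+1$, we get $t_{c_{i+1}}=\gamma$, and comparing omitted values contradicts \eqref{omega}.

Let $j>i+1$. The slope map $\chi$ of a regular stage satisfies $\chi\circ t_c=t_d$. It is equal to $t_d$ if $c=0$, and it is rational otherwise. The number $2\pi\ii/d$ is a period of $t_d$ but not of $t_c$. Hence $\chi\circ\delta=\chi$ for a M\"obius map $\delta$ with fixed point set $\Omega_c$. Let $\chi$ and $\delta$ be these maps for stage $i+1$.

Our assumption says that $t_{c_j}=\Theta\circ\chi\circ\gamma$ near $0$, where $\Theta$ is a composition of M\"obius maps and slope maps of regular stages. The right-hand side is single-valued and meromorphic outside a closed countable subset of $\C$. The complement of such a set is connected, so the identity holds on all of it.

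Choose a small disc on which a branch $x^*=\gamma^{-1}(\delta(\gamma(x)))$ is holomorphic, and on which $x$ and $x^*$ both avoid the exceptional set. There $t_{c_j}(x^*)=t_{c_j}(x)$. So $x^*-x$ takes values in a discrete set, and it is a constant $y$. Thus $\delta(\gamma(x))=\gamma(x+y)$. This means that $\delta=u_{s_i}\delta'u_{s_i}^{-1}$, where $\delta'$ has fixed point set $\Omega_{d_i}$. Comparing fixed points contradicts \eqref{omega}.
\end{proof}

\begin{lemma}\label{generic}
There are arbitrarily small $\lambda\neq0$ with the following properties.
\begin{itemize}
\item[(G1)] If $i$ and $j$ are linked, and $e\in\{c_i,d_i\}$ and $e'\in\{c_j,d_j\}$ are non-zero, then $e\ell_i/(e'\ell_j)\notin\R$.
\item[(G2)] If stage $j\geq2$ is singular, then $d_{j-1}S_{d_{j-1}}(1)^2\neq\pm c_jS_{c_j}(1)^2$.
\end{itemize}
\end{lemma}

\begin{proof}
By Lemma \ref{rates} and the open mapping theorem, (G1) excludes a nowhere dense set of $\lambda$. For (G2) put $y=1/t_{d_{j-1}}(\ell_{j-1})$. Since $S_c(1)^{-2}=t_c(\ell)^{-2}-c^2/4$, the excluded equalities read
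\[
\frac{d_{j-1}}{y^2-d_{j-1}^2/4}=\pm\frac{c_j}{(y-s_{j-1})^2-c_j^2/4}.
\]
As $c_j\ne0$, one of them can hold identically only if $d_{j-1}=\pm c_j$ and $s_{j-1}=0$. This is ruled out by \eqref{redcond}.
\end{proof}

We fix such a $\lambda$, small enough for Lemma \ref{transfer}. Let stage $i$ be singular, let $j$ be linked to $i$, and let $e\in\{c_j,d_j\}$. By (G1),
\begin{equation}\label{nonres}
S_e(p)\neq0\ \text{ for } p\in Z_i,\qquad\text{and if $e\neq0$, then } |\re(e\ell_jp)|\to\infty\text{ linearly as }p\to\infty\text{ in }Z_i.
\end{equation}

\subsection{From one singular stage to the next}

In this subsection $n=2$. We write $p=k_1$, $k=k_2$ and $q=p+k$. For a test field of slope $\xi$ with $v_1v_2\neq0$, define
\[
I(v)=\xi^2\,\frac{v_{12}}{v_1v_2}-(2+q)\,\xi .
\]

\begin{lemma}\label{invariant}
We have $I(U_sv)=I(v)$. If $S_c(p)S_c(k)\psi_1\psi_2\neq0$ and $R=\psi_{12}/(\psi_1\psi_2)$, then $I(W_c(\ell,\psi))=K_cR+L_c$, where
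\begin{align*}
K_c&=S_c(1)^2\big(Q_c(p)+Q_c(k)\big)=\frac{S_c(1)^2S_c(q)}{S_c(p)S_c(k)},\\
L_c&=-S_c(1)^2\big((1+p)Q_c(k)+(1+k)Q_c(p)\big)-\tfrac12(2+q)S_c(2).
\end{align*}
\end{lemma}

\begin{proof}
Let $\beta=1-s\xi$. By \eqref{action}, the field $\hat v=U_sv$ has slope $\hat\xi=\xi/\beta$ and coefficients
\[
\hat v_1=\beta^{-2-p}v_1,\qquad \hat v_2=\beta^{-2-k}v_2,\qquad
\hat v_{12}=\beta^{-2-q}\big(v_{12}+(2+q)s\beta^{-1}v_1v_2\big).
\]
Since $\hat\xi-\xi=s\xi^2/\beta$, the first claim follows.

It now suffices to compute $I(v)$ for $v=V_c(\ell,\psi)$. Let $c\neq0$ and $\theta=e^{c\ell}$. By \eqref{Vc} we have $\xi=(\theta-1)/c$ and
\[
v_i=\frac{\theta(\theta^{k_i}-1)}c\,\psi_i,\qquad
v_{12}=\frac{\theta(\theta^{q}-1)}c\,\psi_{12}-(1+p)v_1\psi_2-(1+k)v_2\psi_1 .
\]
The formula follows on substituting the identities
\begin{gather*}
\frac{\xi^2}{\theta}=S_c(1)^2,\qquad \frac{c}{\theta^x-1}=Q_c(x)-\frac c2,\qquad \frac c2S_c(1)^2-\xi=-\frac{S_c(2)}2,\\
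\frac{c(\theta^q-1)}{(\theta^p-1)(\theta^k-1)}=Q_c(p)+Q_c(k).
\end{gather*}
The case $c=0$ follows by letting $c\to0$.
\end{proof}

The next proposition is the local step of the proof. It says that a resonance at one singular stage, combined with one further frequency, obstructs linearisation at the next singular stage.

\begin{proposition}\label{step}
Let $i<j$ be linked singular stages. Let $q\in Z_j$ be sufficiently large, let $p\in Z_i$ be sufficiently large in terms of $q$, and put $k=q-p$.
\begin{enumerate}
\item We have $S_{c_t}(k)S_{d_t}(k)\neq0$ for every stage $t=1,\dots,m$.
\item Let $\psi$ be a chart with $\psi_1=1$, $\psi_2\ne0$ and $\psi_{12}=(1+k)\psi_2$. Then the field
\[
v=U_{s_{j-1}}M_{j-1}\cdots M_{i+1}U_{s_i}\,W_{d_i}(\ell_i,\psi)
\]
is not of the form $W_{c_j}(\ell_j,\hat\psi)$ for any chart $\hat\psi$.
\end{enumerate}
\end{proposition}

\begin{proof}
1. Write $p=2\pi\ii N/(c_i\ell_i)$ and $q=2\pi\ii N'/(c_j\ell_j)$. By (G1), $p/q\notin\R$, so $k\neq0$. For non-zero $e\in\{c_t,d_t\}$ we have
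\[
\frac{e\ell_tk}{2\pi\ii}=N'\frac{e\ell_t}{c_j\ell_j}-N\frac{e\ell_t}{c_i\ell_i}.
\]
The two fractions on the right are not both real. So for fixed $N'\geq1$ and large $N$ this number is not real, and $S_e(k)\ne0$.

2. By part 1, \eqref{nonres} and $S_{d_i}(p)\neq0$, the coefficients of $\eps_1$ and $\eps_2$ are non-zero in all the fields that occur. Hence $I$ is defined on all of them. We follow $I/p$ as $p\to\infty$ with $q$ fixed, so that $k/p\to-1$.

Put $d=d_i$. Lemma \ref{invariant} with $R=1+k$ gives
\begin{equation}\label{start}
I(W_d(\ell_i,\psi))=S_d(1)^2(k-p)Q_d(k)-\tfrac12(2+q)S_d(2).
\end{equation}
There are three cases.
\begin{itemize}
\item If $d=0$, then $Q_d(k)\to0$.
\item If $d/c_i\notin\R$, then $|\re(d\ell_ik)|\to\infty$, so $Q_d(k)\to\pm d/2$.
\item If $d/c_i\in\R\setminus\{0\}$, then $\re(d\ell_ik)=\re(d\ell_iq)$. By \eqref{nonres} this is large in modulus when $q$ is large. So $Q_d(k)$ is as close to $\pm d/2$ as we wish, uniformly in $p$.
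\end{itemize}
In every case \eqref{start} shows that $I=O(p)$. It also shows that the distance from $I/p$ to $\{\pm d_iS_{d_i}(1)^2\}$ has upper limit at most $\eta(q)$, where $\eta(q)\to0$ as $q\to\infty$.

Next take a regular stage $t$ with $i<t<j$, and write $c=c_t$ and $d=d_t\neq0$. The numbers $S_c(p),S_c(k),S_c(q)$ are non-zero, so the input of this stage is $W_c(\ell_t,\psi^{(t)})$ for a unique chart $\psi^{(t)}$. Its output is $W_d(\ell_t,\psi^{(t)})$. Eliminating $R$ gives
\[
I_{\rm out}=\frac{K_d}{K_c}(I_{\rm in}-L_c)+L_d .
\]
By \eqref{nonres}, $\re(d\ell_tp)$ and $\re(d\ell_tk)$ tend linearly to infinity, with opposite signs. Since $c=0$ or $d/c$ is an integer of modulus at least $2$, both $S_c(p)/S_d(p)$ and $S_c(k)/S_d(k)$ tend to $0$. Hence $K_d/K_c\to0$. We also have $L_c=O(p)$ and
\[
L_d/p=S_d(1)^2\big(Q_d(p)-Q_d(k)\big)+o(1)\longrightarrow\pm dS_d(1)^2 .
\]
So $I_{\rm in}=O(p)$ implies $I_{\rm out}/p\to\pm d_tS_{d_t}(1)^2$.

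The maps $U_s$ preserve $I$. Whether or not $j=i+1$, we conclude that
\begin{equation}\label{limit}
\limsup_{p\to\infty}\ \operatorname{dist}\big(I(v)/p,\ \{\pm d_{j-1}S_{d_{j-1}}(1)^2\}\big)\le\eta(q).
\end{equation}
If $v=W_{c_j}(\ell_j,\hat\psi)$, then $I(v)=L_{c_j}$, because $S_{c_j}(q)=0$ makes $K_{c_j}$ vanish. By \eqref{nonres}, the computation made for $L_d$ gives $L_{c_j}/p\to\pm c_jS_{c_j}(1)^2$. Now \eqref{limit} and (G2) show that $I(v)\neq L_{c_j}$ when $q$ is large and $p$ is large in terms of $q$. Neither side depends on $\psi_2$ or $\hat\psi$, so the choice of $p$ and $q$ does not either.
\end{proof}

\section{Infinitesimal cumulant-cumulant relations}\label{sec:rel}

We first prove the one-variable statement from which Theorem \ref{main} follows.

\begin{theorem}\label{faithful}
A word that fixes every complex sequence is equal to $1$ in $\Gamma$.
\end{theorem}

\begin{proof}
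By Lemmas \ref{relations} and \ref{reduced}, we may assume that the word is a reduced expression \eqref{normal}. It multiplies $x_1$ by $a$, so $a=1$. If $m=0$, it sends $x_3$ to $x_3+s_0x_1x_2$, so $s_0=0$ and we are done.

Assume $m\ge1$ and choose $\lambda$ as in Section \ref{sec:res}. By Lemmas \ref{universal} and \ref{transfer}, the word acts as the identity on test fields of slope $\lambda$. We derive a contradiction.

If all stages are regular, the linear coefficient of the word is $\doteq\prod_jS_{d_j}/S_{c_j}$. Each factor is entire, and the first one vanishes at $2\pi\ii/(d_1\ell_1)$. So the linear coefficient is not $1$.

Now let $n\ge1$ be the number of singular stages. For the $i$-th singular stage, write $S^{(i)}$ for its function $S_c$, $Z^{(i)}$ for its resonant frequencies, and $\psi^{(i)}$ for its chart. Choose $P_n\in Z^{(n)}$, then $P_{n-1}\in Z^{(n-1)}$, and so on, each so large that Proposition \ref{step} applies to every pair $(p,q)=(P_i,P_{i+1})$. Apply the word to
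\[
z\Big(\lambda+\sum_{i=1}^n\eps_iz^{k_i}\Big),
\]
and let $f(k_1,\dots,k_n)$ be the coefficient of the result at $B=[n]$. By assumption $f$ is constant. We show that it has a non-zero iterated residue.

\smallskip
\emph{Step 1: expansion of $f$.} Compute $f$ by repeated substitution. Use \eqref{entire} for the maps $U_s$, for the regular stages, and for the maps $\psi^{(i)}\mapsto W_d(\ell,\psi^{(i)})$. Use \eqref{koenigs} for the coefficients of the charts $\psi^{(i)}$. This writes $f$ as a finite sum of terms, indexed by the rooted trees that record the substitutions. The vertices of such a tree are labelled by subsets of $[n]$, and the labels of the children of a vertex partition its label.

Each term is an entire function multiplied by factors $1/S^{(i)}(k_B)$, one for each vertex at which $\psi^{(i)}_B$ is computed. We call such a pair $(i,B)$ a \emph{node} of the term. By construction:
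\begin{itemize}
\item no node occurs twice in a term;
\item any two labels in a term are disjoint or nested;
\item if $(i,B)$ and $(i',B')$ are nodes of a term and $B\subsetneq B'$, then $i\le i'$.
\end{itemize}

\emph{Step 2: the terms that contribute.} Use the coordinates $y_j=k_{[j]}-P_j$. A node $(i,B)$ is \emph{resonant} if $S^{(i)}(k_B)=0$ at $y=0$. The zeros of $S^{(i)}$ are simple. So near $y=0$ the factor of a resonant node is a holomorphic function divided by
\[
y_B=\sum_{j=1}^n\big(\mathbf 1_B(j)-\mathbf 1_B(j+1)\big)y_j,\qquad \mathbf 1_B(n+1)=0.
\]
The other factors are holomorphic there. By Proposition \ref{step}(1), no node $(i,\{j\})$ with $j\ge2$ is resonant.

Let $\Res$ denote the coefficient of $(y_1\cdots y_n)^{-1}$ in the Laurent expansion on a small torus with $|y_j|>|y_{j+1}|+\dots+|y_n|$ for all $j$. Since $f$ is constant, $\Res f=0$.

Call the least $j$ for which $y_j$ occurs in $y_B$ the \emph{index} of $B$. The expansion of $1/y_B$ contains negative powers of this variable only. So a term with non-zero residue has, for each $j\in[n]$, a resonant node whose label has index $j$.

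We claim that this label is $[j]$, and argue by descending induction. The only set of index $n$ is $[n]$. Let $j<n$, and suppose that $[j+1]$ is a label of the term. A set $B$ of index $j$ either contains $[j]$ but not $j+1$, or has minimum $j+1$. In both cases it meets $[j+1]$ without containing it, so $B\subset[j+1]$. Hence $B=[j]$ or $B=\{j+1\}$, and the second case is not resonant. This proves the claim.

Choose resonant nodes $(i_j,[j])$ for $j=1,\dots,n$, in any way. By Step 1, $i_1\le\dots\le i_n$. The non-zero zeros of a given $S^{(i)}$ have real ratios, whereas $P_j/P_{j+1}\notin\R$ by (G1). Thus $i_j\neq i_{j+1}$, which forces $i_j=j$.

So only terms containing all the nodes $(j,[j])$ can contribute. In such a term every label is nested with or disjoint from each $[j]$, so it is a singleton or one of the sets $[j]$. The argument just given then shows that the term has no other resonant nodes. Its residue is therefore obtained by deleting the factors $1/S^{(j)}(k_{[j]})$, setting $y=0$, and dividing by $\prod_j(S^{(j)})'(P_j)$.

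\smallskip
\emph{Step 3: factorisation.} Cut each of these trees at the $n$ nodes $(j,[j])$. The $n+1$ pieces can be chosen independently of one another. Hence
\[
\Res f=\frac{T_0T_1\cdots T_n}{\prod_{j=1}^n(S^{(j)})'(P_j)},
\]
where $T_i$ is the sum over all choices of the $i$-th piece, evaluated at $y=0$.

Up to a non-zero factor, $T_0$ is the product of the linear coefficients at $P_1$ of the regular stages before the first singular one. Likewise, $T_n$ is the product of $S_d(P_n)$, for the last singular stage, and of the linear coefficients at $P_n$ of the later stages. Both are non-zero, by \eqref{nonres} and the definition of $Z^{(n)}$.

Let $1\le i<n$. The $i$-th piece lies between the nodes $(i,[i])$ and $(i+1,[i+1])$, and its only labels are $[i]$, $\{i+1\}$ and $[i+1]$. The functions in \eqref{entire} and \eqref{koenigs} depend only on the frequencies of the labels. So $T_i$ can be computed with two frequencies, $p=P_i$ and $k=P_{i+1}-P_i$. Let $c,d,\ell$ be the parameters of the $i$-th singular stage, and put $q=p+k$. The computation is as follows.
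\begin{itemize}
\item Pass $z(\lambda+\eps_2z^k)$ through the factors preceding this stage. By Proposition \ref{step}(1), the result is $v^\circ=W_c(\ell,\psi^\circ)$, where $\psi^\circ(\zeta)=\zeta+\psi_2\eps_2\zeta^{1+k}$ and $\psi_2\neq0$.
\item Set $\psi_1=1$, which accounts for the cut node, and compute $\psi_{12}$ from \eqref{koenigs} with $v=v^\circ$.
\item Pass $W_d(\ell,\psi)$ through the factors up to the next singular stage. There compute $\hat\psi_1$ and $\hat\psi_2$ from \eqref{koenigs}. Then $T_i$ is the right-hand side of \eqref{koenigs} for $B=\{1,2\}$.
\end{itemize}
We have $S_c(p)=0$ and $S_c(k)S_c(q)\neq0$. So $\psi$ is the unique solution of $W_c(\ell,\psi)=v^\circ$ with $\psi_1=1$. Since $e^{c\ell p}=1$, the map $\zeta\mapsto\zeta+\eps_1\zeta^{1+p}$ commutes with multiplication by $e^{c\ell}$. By \eqref{Vc}, $\psi^\circ(\zeta+\eps_1\zeta^{1+p})$ is such a solution. Therefore $\psi_{12}=(1+k)\psi_2$.

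At the next singular stage, the left-hand side of \eqref{koenigs} for $B=\{1,2\}$ vanishes, because $S^{(i+1)}(q)=0$. If $T_i$ were zero, the system \eqref{koenigs} would be solvable at that stage. This contradicts Proposition \ref{step}(2).

Thus all the $T_i$ are non-zero and $\Res f\neq0$, which is the required contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Suppose that 3 holds. By Lemma \ref{relations}, $\tilde\kappa^{g_1}=g_1^{-1}\tilde b=gg_2^{-1}\tilde b=g\tilde\kappa^{g_2}$. The coefficient of $\hbar$ in this identity is \eqref{general}. So 3 implies 1, and clearly 1 implies 2.

Suppose that 2 holds. In one variable, the difference $\kappa^{g_1}_n-(g\kappa^{g_2})_n$ is a polynomial $\Delta_n$ in the first $n$ moments, with no constant term. Formula \eqref{general} says that the derivative of $\Delta_n$ in the direction $(\varphi'(x),\dots,\varphi'(x^n))$ vanishes. Consider measures supported on $n+1$ fixed real points. By the Vandermonde determinant, the moments of the probability measures among them fill a set with non-empty interior in $\R^n$. For the same reason, the signed measures of mass zero give all real directions. Hence $\Delta_n=0$ for all $n$.

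Every complex sequence is the Boolean cumulant sequence of some moment sequence. So $g_1gg_2^{-1}$ fixes every complex sequence, and Theorem \ref{faithful} gives 3.
\end{proof}

\begin{remark}\label{decide}
The proof of Theorem \ref{faithful} shows that a reduced expression is trivial only if $m=0$, $s_0=0$ and $a=1$. To test \eqref{general}, it is therefore enough to apply the two reduction steps of Lemma \ref{reduced} to $g_1gg_2^{-1}$. Theorem \ref{faithful} also shows that ordinary cumulants satisfy no further identities between words. The same is true in any operator-valued or higher-order setting that contains scalar laws in one variable.
\end{remark}

The first line of \eqref{four} says that $U_1$ is inverted by inserting signs. We can now find all words with this property.

\begin{corollary}
Let $g$ be a word with $\alpha_g(1_n)=1$. Then $\alpha_{g^{-1}}(\pi)=(-1)^{|\pi|-1}\alpha_g(\pi)$ for all irreducible $\pi$ if and only if $g=g_0D_{-1}g_0^{-1}D_{-1}$ in $\Gamma$ for some word $g_0$.
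\end{corollary}

\begin{proof}
The condition says that $g^{-1}$ and $D_{-1}gD_{-1}$ have the same coefficients. By Theorem \ref{faithful}, this means that $(gD_{-1})^2=1$ in $\Gamma$. We have $gD_{-1}\neq1$, since its coefficient at $1_n$ is $-1$. Every involution of $\Gamma$ is conjugate to an involution of $\Aff(\C)$ (see the Appendix). The involutions of $\Aff(\C)$ are $U_sD_{-1}=U_{s/2}D_{-1}U_{s/2}^{-1}$, so $gD_{-1}$ is conjugate to $D_{-1}$. The converse is immediate.
\end{proof}

\section{Infinitesimal Bercovici--Pata bijections and convolution powers}\label{sec:BP}

An \emph{infinitesimal law} is a unital $\C$-linear map $\tilde\mu$ from the algebra of non-commutative polynomials in a fixed finite set of variables to $\G$. It is determined by its Boolean cumulants on these variables, which can be prescribed freely. The same holds for its free and monotone cumulants.

\begin{definition}
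For $t\in\C^*$, the convolution powers of $\tilde\mu$ are defined by
\[
\tilde b(\tilde\mu^{\uplus t})=t\,\tilde b(\tilde\mu),\qquad
\tilde r(\tilde\mu^{\boxplus t})=t\,\tilde r(\tilde\mu),\qquad
\tilde h(\tilde\mu^{\rhd t})=t\,\tilde h(\tilde\mu).
\]
The Bercovici--Pata bijections are defined by $\tilde r(\tilde{\mathbb B}\tilde\mu)=\tilde b(\tilde\mu)$ and $\tilde h(\tilde{\mathbb M}\tilde\mu)=\tilde b(\tilde\mu)$.
\end{definition}

\begin{proof}[Proof of Theorem \ref{appl}]
Identify a law with its family $\tilde b$. Then $\tilde{\mathbb B}=U_1$ and $\tilde{\mathbb M}=X$. The Boolean, free and monotone powers are
\[
D_t,\qquad U_1D_tU_{-1}=D_tU_{t-1},\qquad XD_tX^{-1}.
\]
Ordinary laws in one variable are included, by setting $\mu'$ and the other variables equal to zero. So by Theorem \ref{faithful}, $\Gamma$ acts faithfully and we may compute in $\Gamma$. Relation \eqref{R2} is equivalent to
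\begin{equation}\label{hnn}
XD_{-1}X^{-1}=U_1D_{-1}.
\end{equation}

1. A non-zero power of $U_1$ is non-trivial, and it lies in neither $\{1,D_{-1}\}$ nor $\{1,U_1D_{-1}\}$. By Britton's lemma, every non-empty freely reduced word in $U_1$ and $X$ is non-trivial.

2. The elements $D_t$ and $D_tU_{t-1}$ generate $\Aff(\C)$. Relation \eqref{hnn} is the identity $\tilde\mu^{\rhd(-1)}=\tilde{\mathbb B}(\tilde\mu^{\uplus(-1)})$. Hence $\Aff(\C)*_{\Z/2}\C^*$ maps onto the group generated by all the powers. An element of the amalgamated product outside $\Aff(\C)$ is sent to a product
\[
\gamma_m(XD_{t_m}X^{-1})\gamma_{m-1}\cdots\gamma_1(XD_{t_1}X^{-1})\gamma_0 ,
\]
where $m\ge1$, $t_j\neq\pm1$, $\gamma_j\in\Aff(\C)$, and $\gamma_j\notin\{1,U_1D_{-1}\}$ for $0<j<m$. By Britton's lemma this product is non-trivial. So the map is injective.

3. The Boolean and free powers with positive exponents generate $\{U_sD_a:s\in\R,\ a>0\}\cong\R\rtimes\R_{>0}$. This group does not contain $U_1D_{-1}$, and $\R_{>0}$ does not contain $-1$. The argument in part 2 therefore applies to every non-trivial alternating product of elements of the two groups.
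\end{proof}

\appendix
\section{Appendix}

\subsection{Partitions}

We write $\NC(n)$ and $\mathcal I(n)$ for the non-crossing and the interval partitions of $[n]=\{1,\dots,n\}$. The number of blocks of $\pi$ is $|\pi|$, and $1_n$ is the partition with one block. The set $\NCi(n)$ consists of the \emph{irreducible} $\pi\in\NC(n)$, those in which $1$ and $n$ lie in the same block.

A block $W$ is \emph{nested} in a different block $V$ if $\min V<\min W\le\max W<\max V$. Its \emph{parent} is the innermost block in which it is nested. This defines the nesting forest of $\pi$, which is a tree when $\pi$ is irreducible. The number $\tau(\pi)!$ is the product, over all blocks $V$, of one plus the number of blocks nested in $V$. The forest has $|\pi|!/\tau(\pi)!$ increasing labellings \cite[Proposition 3.3]{AHLV}. Equivalently,
\begin{equation}\label{volume}
\frac1{\tau(\pi)!}=\operatorname{vol}\{x\in[0,1]^\pi:\ x_V<x_W\text{ whenever $V$ is the parent of $W$}\}.
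\end{equation}

For non-crossing partitions, $\sigma\gg\pi$ means that every block $W$ of $\sigma$ is a union of blocks of $\pi$ and that $\pi|_W$ is irreducible \cite{BN1}. If a block of $\pi|_W$ is not the outer one, then its parent in $\pi$ also lies in $W$, since otherwise that parent would cross $W$. Conversely, merging blocks with their parents creates no crossing. So for irreducible $\pi$, the partitions $\sigma\gg\pi$ correspond bijectively to the subsets of edges of the nesting tree. The nesting trees of the $\pi|_W$ are the components formed by the chosen edges, and $|\sigma|-1$ is the number of edges not chosen.

\subsection{HNN extensions}

By \eqref{hnn}, $\Gamma$ is the HNN extension of $\Aff(\C)$ with stable letter $X$ and associated subgroups $\{1,D_{-1}\}$ and $\{1,U_1D_{-1}\}$. We use the following facts from \cite[Chapter IV, Section 2]{LS}.
\begin{itemize}
\item The group $\Aff(\C)$ embeds in $\Gamma$.
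\item (Britton's lemma.) Suppose that a product $\gamma_mX^{\pm1}\gamma_{m-1}\cdots X^{\pm1}\gamma_0$, with $m\ge1$ and $\gamma_j\in\Aff(\C)$, is trivial. Then it contains a factor $X\gamma_jX^{-1}$ with $\gamma_j\in\{1,D_{-1}\}$, or a factor $X^{-1}\gamma_jX$ with $\gamma_j\in\{1,U_1D_{-1}\}$.
\item Every element of finite order in $\Gamma$ is conjugate to an element of $\Aff(\C)$.
\end{itemize}

\end{document}
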